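# A Sharp Worst-Case Bound for Randomized Measure Reduction on Symmetric Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Cosentino, Oberhauser and Abate reduce a discrete measure on $\mathbb R^n$ by drawing $n$ atoms at random and searching for one more that completes a simplex around the mean. We determine how far this idea can be pushed for $N$ independent samples from a symmetric law that gives no mass to hyperplanes through the origin. Draw $m$ atoms at random and choose $r$ more freely from the sample, where $1\le r\le n$ and $m+r\ge n+1$. As $N\to\infty$, the worst-case probability that their convex hull can be made to contain the origin converges to Wendel's probability for $m$ points in dimension $n-2r$. A signed moment curve is extremal. In particular, the limiting worst-case probability that a random negative cone contains a sample point is $n/2^{n-1}$, which corrects the previously stated limit $1$. For the greedy variant we construct, for each $n\ge3$ and $N>n$, a law on which $\Omega(2^n/n^3)$ iterations are needed under every fixed reset schedule.

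## 1 Introduction

A finite set in $\mathbb R^n$ whose convex hull contains the origin has a subset of at most $n+1$ points with the same property. Finding such a subset is the recombination problem: it replaces a discrete measure by one with few atoms and the same $n$ expectations. Random atoms are cheap, so one would like to draw most of the subset at random and search only for the rest. Without any search, the chance of success is classical.

Call a law $\nu$ on $\mathbb R^n$ *admissible* if it is invariant under $x\mapsto -x$ and gives mass zero to every hyperplane through the origin. For integers $m\ge1$ and $d$, put
$$w(m,d):=\mathbb P\big(\mathrm{Bin}(m-1,\tfrac12)\ge d\big).$$

**Theorem 1 (Wendel [1]).** *If $F_1,\dots,F_m$ are independent with a common admissible law on $\mathbb R^n$, then $\mathbb P(0\in\operatorname{Conv}\{F_1,\dots,F_m\})=w(m,n)$.*

We extend this formula to the case where some additional atoms are chosen from a large sample.

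**Related work.** Deterministic recombination algorithms with polynomial cost are given in [2, 3, 4]. Cosentino, Oberhauser and Abate [5] proposed two randomized algorithms. The naive one draws $n$ points until their negative cone contains a data point. The greedy one exchanges basis points to widen the cone, and can be combined with resets. Proposition 2 of [5] states that on independent samples a single draw succeeds with probability tending to one, at a rate common to all symmetric laws. We show that this fails for every $n\ge3$.

Wagner and Welzl [6] proved that Wendel's probability is an upper bound for all absolutely continuous laws. Hayakawa, Lyons and Oberhauser [7] gave lower bounds in terms of Tukey depth. In both works all points are random. Kabluchko [8] computed low moments of the solid angle of a cone spanned by uniform directions. Van den Bos and Sanderse [9] studied how to add nodes to a given interpolatory quadrature rule while keeping the weights positive. We are not aware of an earlier sharp distribution-free bound that combines random and chosen atoms.

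Our tools are known. Counting sign changes on the moment curve is classical, and [10] uses it for Wendel's formula. We also use the reverse Sauer inequality [11], the low-crossing pairs of Chazelle and Welzl [12], and the convexity argument behind Erdős's box theorem [13].

**Contribution.** For admissible laws and $N\to\infty$, each chosen atom is worth exactly two dimensions of Theorem 1 in the worst case (Theorem 2). An example gives the upper bound for every $N$. The main work is to show that no admissible law is asymptotically worse. For large $n$, it follows that in this worst case about two thirds of the atoms of a reduced measure can be random, and about a quarter of a random basis has to be exchanged.

For the naive algorithm we also determine the worst-case success probability within a factor of three for every $N$. For the greedy algorithm we prove an exponential lower bound, on a law that depends on $N$.

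**Outline.** Section 2 gives the example and the main theorem. Section 3 treats the two algorithms of [5]. The longer proofs are in the Appendix.

## 2 Random atoms and chosen atoms

**Background.** Throughout, $n\ge2$, $[N]=\{1,\dots,N\}$, and $F_1,F_2,\dots$ are independent with admissible law $\nu$. Almost surely they are in *general position*, meaning that any $n$ of them are linearly independent. Any $n+1$ of them then satisfy a linear relation that is unique up to scale and has no zero coefficient. We call these $n+1$ points a *solution* if all coefficients have the same sign, that is, if their convex hull contains $0$.

A *basis* is a set $B$ of $n$ sample points. Let $C(B)$ be the cone of their nonnegative combinations, and let $C^-(B)=-C(B)$. A further point completes $B$ to a solution exactly when it lies in $C^-(B)$, see [5, Theorem 3]. We call $B$ *successful* if one of $F_1,\dots,F_N$ does so.

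As in [5, Proposition 2], the target is the origin, and we do not recentre by the empirical mean. On the event
$$E:=\{0\in\operatorname{Conv}\{F_1,\dots,F_N\}\},$$
the sample carries a probability measure with barycenter $0$, so it is an instance of the recombination problem.

**Definition 1.** Let $p_N(m,r;\nu)$ be the probability that one can add at most $r$ of the points $F_{m+1},\dots,F_N$ to $F_1,\dots,F_m$ so that the convex hull contains $0$. This is nondecreasing in $N$, and we write $p_\infty(m,r;\nu)$ for its limit.

Thus $p_N(n,1;\nu)$ is the probability that a random basis is successful. The definition puts no limit on the computation used to find the $r$ points.

**The signed moment curve.** Let $\gamma_d(t)=(1,t,\dots,t^{d-1})$. Let $\nu_n^\star$ be the law of $\varepsilon\gamma_n(U)$, where $U$ is standard normal and $\varepsilon$ is an independent uniform sign. It is admissible because a nonzero polynomial has finitely many roots.

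Rescaling points by positive numbers changes no cone. The example therefore also describes the problem of matching the moments $f_i(X)=X_1X_2^{i-1}$, $i\in[n]$, of a standard Gaussian $X$ in the plane.

**Lemma 1.** *Let $t_1<\dots<t_q$ and $\varepsilon_1,\dots,\varepsilon_q\in\{\pm1\}$. If $0\in\operatorname{Conv}\{\varepsilon_i\gamma_d(t_i):i\in[q]\}$, then the sequence $\varepsilon_1,\dots,\varepsilon_q$ changes sign at least $d$ times.*

*Proof.* Suppose there are at most $d-1$ changes. Placing one root in each gap with a change gives a polynomial $P$ of degree at most $d-1$ with $\varepsilon_iP(t_i)>0$ for all $i$. Its coefficients define a linear functional that is positive on all the points, a contradiction. ∎

**Theorem 2.** *Let $1\le r\le n$, $m\ge n+1-r$ and $N\ge m+r$.*

1. *The signed moment curve satisfies $p_N(m,r;\nu_n^\star)\le w(m,n-2r)$.*
2. *Every admissible law satisfies $p_N(m,r;\nu)\ge w(m,n-2r)-AN^{-c}$, where*
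$$A=3\cdot2^{2^{m-1}}+(m+2r)2^{m+r},\qquad c=\tfrac12(2n)^{-3n^2}.$$

*Consequently, with $\nu$ ranging over admissible laws,*
$$\lim_{N\to\infty}\inf_\nu p_N(m,r;\nu)=\min_\nu p_\infty(m,r;\nu)=w(m,n-2r).$$

*Proof of item 1.* Write $F_i=\varepsilon_i\gamma_n(U_i)$ and order the points by $U_i$. If the enlarged set contains $0$ in its convex hull, its signs change at least $n$ times by Lemma 1. Deleting a term removes at most two changes. Hence the ordered signs of $F_1,\dots,F_m$ change at least $n-2r$ times. These signs are independent and uniform, so their number of changes is $\mathrm{Bin}(m-1,\frac12)$. ∎

**Why no law is worse.** Item 2 is proved in Appendix A, along the following lines. Condition on the $m$ lines spanned by the random points, and count the sign vectors that can be completed. Give each of at most $r$ random points a partner, in such a way that the two have opposite coefficients in a linear relation among $n+1$ points. Exchanging a point with its partner then flips one sign and preserves the others. A box argument shows that, for most tuples, the exchanges can also be made to preserve the set of completable sign vectors. This set therefore contains subcubes in many directions, and the reverse Sauer inequality bounds its size from below.

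**Corollary 1.** *Let $m,r$ be as in Theorem 2, and put $\Delta=m+4r-2n-1$.*

1. *If $\Delta\le0$, then $p_N(m,r;\nu_n^\star)\le e^{-\Delta^2/(2m)}$ for every $N\ge m+r$.*
2. *If $\Delta\ge0$, then $p_\infty(m,r;\nu)\ge1-e^{-\Delta^2/(2m)}$ for every admissible $\nu$.*
3. *Let $D_N$ be the least number of points of $\{F_1,\dots,F_n\}$ that must be exchanged to obtain a successful basis, with $D_N=\infty$ if there is none. Let $D=\lfloor \mathrm{Bin}(n-1,\frac12)/2\rfloor$. For every admissible law and $0\le s<n$,*
$$\lim_{N\to\infty}\mathbb P(D_N\le s)\ge\mathbb P(D\le s),$$
*with equality for $\nu_n^\star$.*

When $m+r=n+1$, all the random points must be atoms of the solution, and $\Delta=3r-n$. Fix $\beta>0$ and let $n$ be large. For any admissible law, $(\frac23-\beta)n$ random atoms can be completed with high probability once $N$ is large enough. On the signed moment curve, $(\frac23+\beta)n$ random atoms can be completed only with exponentially small probability, whatever the sample size and the search method. Similarly, item 3 shows that on this example every exchange rule started from a random basis needs at least $(\frac14-o(1))n$ exchanges with high probability.

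## 3 Lower bounds for the two algorithms

**The naive algorithm.** Algorithm 1 of [5] tests independent uniformly random bases until one is successful. Since $w(n,n-2)=n/2^{n-1}$, Theorem 2 gives its limiting worst-case success probability. The error term there is small only for doubly exponential $N$. In this case, however, a separate argument gives the right order at every sample size.

**Proposition 1.** *For every $N\ge n+1$ and every admissible $\nu$,*
$$p_N(n,1;\nu)\ge\frac{n+1}{2^n}\Big(1-\frac nN\Big),\qquad\text{while}\qquad p_N(n,1;\nu_n^\star)\le\frac{\min\{N-n,\,2n\}}{2^n}.$$
*The two bounds differ by a factor less than three.*

**Corollary 2.** *Let $\tau$ be the number of bases tested by the naive algorithm.*

1. *For $\nu_n^\star$ and every $N\ge n+1$, we have $\mathbb E[\tau\mid E]\ge w(N,n)\,2^{n-1}/n$. This is at least $2^{n-2}/n$ when $N\ge2n$.*
2. *For every admissible law, almost surely*
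$$\limsup_{N\to\infty}\mathbb E[\tau\mid F_1,\dots,F_N]\le 2^{n-1}/n.$$
*For $\nu_n^\star$ the limit exists and equals $2^{n-1}/n$.*

**Comparison with the earlier bound.** For symmetric laws, [5, Proposition 2] states
$$\mathbb E[\tau\mid E]\le\big(1-(1-2^{-n})^{N-n}\big)^{-1}$$
and $p_N(n,1;\nu)\to1$. The signed moment curve contradicts both statements for $n\ge3$ and large $N$. The proof in [5] multiplies the probabilities of the events $F_j\notin C^-(F_1,\dots,F_n)$, but these events are independent only after conditioning on the basis.

The limit $1$ is correct for a fixed law with an everywhere positive density, since each negative cone then has positive mass. Even among such laws the convergence is not uniform. To see this, fix $N$ and add independent Gaussian noise of size $\eta$ to samples from $\nu_n^\star$. The new law is admissible and has a smooth positive density. As $\eta\to0$, all $n\times n$ determinants of the sample keep their signs with probability tending to one. These signs determine the solutions, so the success probability tends to $p_N(n,1;\nu_n^\star)$.

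**The greedy algorithm and resets.** Algorithm 2 of [5] starts from a uniformly random ordered basis. While the current basis $B$ is not successful, it does two things:

- It deletes the sample points in the interior of $C(B)$.
- It replaces one basis point by the remaining non-basis point $x$ that maximizes $|\langle x,s\rangle-1|$, where $s$ is the sum of a nonempty set of basis points.

The positions that are summed and replaced depend only on the iteration counter. A *reset schedule* is a fixed sequence of run lengths, after each of which the algorithm restarts from a fresh random basis.

**Theorem 3.** *Let $n\ge3$, $N\ge n+1$ and $\delta>0$. There is an admissible law on the unit sphere, depending on $n,N,\delta$, with the following property. With any reset schedule, or with none, and for every $t\ge1$,*
$$\mathbb P(\text{the greedy algorithm succeeds within its first $t$ tests})\le\delta+\frac{t\,n^3}{3\cdot2^n}.$$
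*The probability is over both the sample and the algorithm.*

The points have unit length, so normalizing them first changes nothing. The construction lets two coordinates decide the greedy steps, while a signed moment curve in the other coordinates obstructs success. The theorem rules out a subexponential guarantee that is uniform over admissible laws. It does not apply to the Gaussian data of the experiments in [5], or to their hybrid algorithm with a deterministic fallback.

## 4 Summary

For admissible laws, $m$ random atoms and $r$ chosen atoms capture the origin with limiting worst-case probability $w(m,n-2r)$, provided $1\le r\le n$ and $m+r\ge n+1$. This gives the exact distribution-free limit of negative-cone sampling, and of its extensions that keep a random set and search for the remaining atoms.

Two questions remain open. We do not know whether the two-thirds threshold holds for all admissible laws when $N$ is polynomial in $n$. Our proof also gives no efficient way to find the chosen atoms when $r$ is proportional to $n$.

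## A Properties of admissible laws

**Background on cubes and crossings.** For $J\subseteq[d]$, a *$J$-cube* in $\{\pm1\}^d$ is obtained by fixing the coordinates outside $J$ and letting those in $J$ take all values. The first lemma is the reverse Sauer inequality [11].

**Lemma 2.** *A set $\mathcal T\subseteq\{\pm1\}^d$ contains a $J$-cube for at most $|\mathcal T|$ sets $J$.*

*Proof.* Let $s(\mathcal T)$ be the family of such $J$. The case $d=0$ is immediate. For $d\ge1$, split $\mathcal T$ by its last coordinate into $\mathcal T_+,\mathcal T_-\subseteq\{\pm1\}^{d-1}$, and let $J\in s(\mathcal T)$. If $d\notin J$, then $J\in s(\mathcal T_+)\cup s(\mathcal T_-)$. If $d\in J$, then $J\setminus\{d\}\in s(\mathcal T_+)\cap s(\mathcal T_-)$. Hence $|s(\mathcal T)|\le|s(\mathcal T_+)|+|s(\mathcal T_-)|$, and induction finishes the proof. ∎

The next lemma is a minimax form of the short-edge argument of [12]. From now on, $L:=(2n)^{3n}$.

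**Lemma 3.** *Given $L$ distinct nonzero vectors in $\mathbb R^n$, there is a probability distribution on their two-element subsets with the following property. Every hyperplane through $0$ that contains none of the vectors separates the random pair with probability at most $1/n$.*

*Proof.* Such hyperplanes induce finitely many bipartitions. If the claim fails, the minimax theorem gives a random hyperplane, avoiding the vectors, that separates each pair with probability greater than $1/n$.

Take $q=(2n)^3$ independent copies. The probability that some pair is separated by none of them is less than $L^2e^{-q/n}$. This is less than one, because
$$2\log L=6n\log(2n)\le6n^2<q/n.$$
So some $q$ hyperplanes through $0$ place the $L$ vectors in distinct regions. But by Schläfli's bound they form at most $2\sum_{i<n}\binom{q-1}{i}\le2q^{n-1}<q^n=L$ regions. ∎

**Lemma 4.** *Let $0\le j<n$ and $2j\le n+1$. Take $j$ groups of $L$ vectors and $n+1-2j$ further vectors, all jointly in general position in $\mathbb R^n$. One can select a pair from each group so that, in the linear relation among the selected and the further vectors, the two members of each pair have coefficients of opposite sign.*

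*Proof.* Select the pairs independently, using Lemma 3 in each group. Among the resulting $n+1$ vectors, those outside the $i$th pair span a hyperplane $H_i$. It is independent of the $i$th pair, and by general position it contains no vector of the $i$th group. So with probability at least $1-j/n>0$, no pair is separated by its own $H_i$.

Fix such a selection. Let $a,b$ be the $i$th pair, and let $h$ be a linear functional with kernel $H_i$. Applying $h$ to the relation gives $\lambda_ah(a)+\lambda_bh(b)=0$. Since $h(a)h(b)>0$ and the coefficients are nonzero, $\lambda_a\lambda_b<0$. ∎

**Proof of Theorem 2, item 2.** Let $X=(X_1,\dots,X_m)$ and $Y=(Y_1,\dots,Y_r)$ consist of independent samples from $\nu$. For a tuple $x$ and a sign vector $\sigma$, write $\sigma x=(\sigma_ix_i)_i$. Put
$$\rho(x)=\mathbb P(0\in\operatorname{Conv}(x,Y)),\qquad \theta=2^{-(m+r)}N^{-1/2}.$$
Let $\Sigma=\{\pm1\}^{m-1}\times\{+1\}$, identified with $\{\pm1\}^{m-1}$, and define
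$$T(x)=\{\sigma\in\Sigma:\rho(\sigma x)>\theta\}.$$
Each $\sigma X$ has the law of $X$, so
$$\mathbb P(\rho(X)>\theta)=2^{1-m}\,\mathbb E|T(X)|.\tag{1}$$

*Step 1: exceptional tuples are rare.* Call $(x,y)\in(\mathbb R^n)^{m+r}$ *exceptional* if there are sign vectors $\sigma,\sigma'$ with
$$0\in\operatorname{Conv}(\sigma x,\sigma'y)\qquad\text{and}\qquad\rho(\sigma x)\le\theta.$$
For fixed $\sigma,\sigma'$, symmetry shows that $(X,Y)$ satisfies these two conditions with probability $\mathbb E[\rho(X)\mathbf 1\{\rho(X)\le\theta\}]\le\theta$. Hence
$$\mathbb P((X,Y)\text{ is exceptional})\le2^{m+r}\theta=N^{-1/2}.\tag{2}$$

*Step 2: a small family misses a cube.* Fix $\mathcal T\subseteq\Sigma$ with $|\mathcal T|<2^{m-1}w(m,n-2r)$, and put $\alpha=\mathbb P(T(X)=\mathcal T)$. We will show that
$$\alpha\le3N^{-c}.\tag{3}$$
Exactly $2^{m-1}w(m,n-2r)$ sets $J\subseteq[m-1]$ satisfy $m-1-|J|\ge n-2r$. By Lemma 2, we can fix one of them for which $\mathcal T$ contains no $J$-cube.

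Put $k=n+1-r$, so that $1\le k\le m$. The set $[m]\setminus J$ contains $m$ and has at least $k-r$ elements. We can therefore choose $K\subseteq[m]$ with $|K|=k$, $m\in K$ and $|K\cap J|\le r$. Write $I=K\cap J$ and $j=|I|$. Then $j\le\min\{r,k-1\}$, so $j<n$ and $2j\le n$.

*Step 3: a box on which $T$ is constant.* Draw the following vectors independently from $\nu$:

- a group $V_i$ of $L$ vectors for each $i\in I$;
- one vector $Z_l$ for each $l\in[m]\setminus I$;
- vectors $R_1,\dots,R_{r-j}$.

A *transversal* is an $m$-tuple $x$ with $x_i\in V_i$ for $i\in I$ and $x_l=Z_l$ otherwise. Let $\mathcal B$ be the event that $T(x)=\mathcal T$ for every transversal. Then
$$\mathbb P(\mathcal B)\ge\alpha^{L^j}.\tag{4}$$
Indeed, start with one vector in each group, where the probability is $\alpha$, and enlarge the groups one at a time. Given all other vectors, the conditions on the $L$ members of the enlarged group are independent and have a common probability $\pi$. Jensen's inequality gives $\mathbb E\pi^L\ge(\mathbb E\pi)^L$. Applying this $j$ times proves (4).

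*Step 4: such a box contains an exceptional tuple.* Assume that $\mathcal B$ occurs and that all the vectors are in general position. Apply Lemma 4 to the groups $V_i$, with further vectors $Z_l$ for $l\in K\setminus I$ and $R_1,\dots,R_{r-j}$. There are $(k-j)+(r-j)=n+1-2j$ further vectors, as required. Scale the resulting relation so that $Z_m$ has a positive coefficient.

Define a $J$-cube in $\Sigma$ by fixing the coordinates outside $J$ as follows. For $l\in K\setminus J$, let $\sigma_l$ be the sign of the coefficient of $Z_l$. For $l\notin K\cup J$, let $\sigma_l=+1$. By Step 2, this cube contains some $\sigma\notin\mathcal T$.

For each $i\in I$, exactly one member of the selected pair has a coefficient of sign $\sigma_i$. Call it $x_i$, and let $x$ be the transversal so defined. Let $y$ list the other $j$ members of the pairs, followed by $R_1,\dots,R_{r-j}$. Let $\sigma'$ list the signs of their coefficients.

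The relation now expresses $0$ as a positive combination of the vectors $\sigma_lx_l$, $l\in K$, and the entries of $\sigma'y$. Thus $0\in\operatorname{Conv}(\sigma x,\sigma'y)$. On the other hand, $\sigma\notin\mathcal T=T(x)$, so $\rho(\sigma x)\le\theta$. Hence $(x,y)$ is exceptional.

The tuple $(x,y)$ is specified by an ordered pair of distinct indices in each group. There are at most $L^{2j}$ such choices, and for each fixed choice the tuple has the law of $(X,Y)$. With $u=L^j$, (2), (4) and a union bound give
$$\alpha^u\le\mathbb P(\mathcal B)\le u^2N^{-1/2}.$$
Since $u^{2/u}<3$ and $u\le L^n=1/(2c)$, this proves (3).

*Step 5: conclusion.* There are $2^{2^{m-1}}$ subsets of $\Sigma$. By (3),
$$\mathbb P\big(|T(X)|<2^{m-1}w(m,n-2r)\big)\le3\cdot2^{2^{m-1}}N^{-c}.$$
Together with (1), this gives
$$\mathbb P(\rho(X)>\theta)\ge w(m,n-2r)-3\cdot2^{2^{m-1}}N^{-c}.$$
The points $F_{m+1},\dots,F_N$ contain $M=\lfloor(N-m)/r\rfloor\ge1$ disjoint blocks of $r$ points, and $N<m+r(M+1)\le(m+2r)M$. Given $F_1,\dots,F_m$, the blocks provide independent attempts at a completion. Therefore
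$$p_N(m,r;\nu)\ge\mathbb E\big[1-(1-\rho(X))^M\big]\ge\mathbb P(\rho(X)>\theta)-(1-\theta)^M.$$
Finally, $(1-\theta)^M\le1/(\theta M)\le(m+2r)2^{m+r}N^{-1/2}$ and $c\le\frac12$, which gives item 2. ∎

**Proof of Corollary 1.** The mean of $\mathrm{Bin}(m-1,\frac12)$ is $n-2r+\Delta/2$. Items 1 and 2 follow from Theorem 2 and Hoeffding's inequality.

For item 3, a successful basis with at most $s$ new points extends to a solution with at most $s+1$ new points. Conversely, suppose that $F_1,\dots,F_n$ and at most $s+1$ new points contain $0$ in their convex hull. By Carathéodory's theorem and general position they include a solution, which has at least one new point. Removing that point leaves a successful basis with at most $s$ new points. Hence $\mathbb P(D_N\le s)=p_N(n,s+1;\nu)$. Now apply Theorem 2 and the identity
$$w(n,n-2s-2)=\mathbb P\big(\mathrm{Bin}(n-1,\tfrac12)\le2s+1\big)=\mathbb P(D\le s).\qquad∎$$

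## B Bounds for the naive algorithm

**Proof of Proposition 1.** Let $S$ be the event that $F_1,\dots,F_{n+1}$ form a solution. By Theorem 1, $\mathbb P(S)=2^{-n}$. For $i\in[n+1]$, let $b_i$ be the number of sample points in $C^-(\{F_l:l\in[n+1]\setminus\{i\}\})$.

We claim that on $S$, almost surely, all $b_i\ge1$ and $\sum_ib_i=N$. Write $\sum_{i\le n+1}\lambda_iF_i=0$ with all $\lambda_i>0$. For a sample point $v$, the representations of $-v$ in terms of $F_1,\dots,F_{n+1}$ have the form $\sum_i(a_i+t\lambda_i)F_i$ with $t\in\mathbb R$. Exactly one $t$ makes all coefficients nonnegative and at least one of them zero.

If $v=F_l$ with $l\le n+1$, only the $l$th coefficient vanishes. If $l>n+1$, general position allows only one zero. So each sample point lies in exactly one of the $n+1$ cones, and $F_i$ lies in the $i$th. This proves the claim.

Divide the indicator that $\{F_1,\dots,F_n\}$ is successful equally among the sample points in its negative cone. By exchangeability and the inequality between arithmetic and harmonic means,
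$$p_N(n,1;\nu)=(N-n)\,\mathbb E\Big[\frac{\mathbf 1_S}{b_{n+1}}\Big]=\frac{N-n}{n+1}\,\mathbb E\Big[\mathbf 1_S\sum_{i=1}^{n+1}\frac1{b_i}\Big]\ge\frac{(N-n)(n+1)}{N\,2^n},$$
where the integrands are read as zero outside $S$.

For the upper bound, a union bound gives $(N-n)2^{-n}$, and Theorem 2 gives $2n\,2^{-n}$. With $u=N-n$, the ratio of the upper to the lower bound is
$$\frac{\min\{u,2n\}\,(u+n)}{u\,(n+1)}\le\frac{3n}{n+1}.\qquad∎$$

**Proof of Corollary 2.** Let $\widehat P_N$ be the fraction of bases that are successful. Given the sample, $\tau$ is geometric with mean $1/\widehat P_N$. Also $\mathbb E\widehat P_N=p_N(n,1;\nu)$, and $\widehat P_N=0$ outside $E$. By Jensen's inequality,
$$\mathbb E[\tau\mid E]\ge\frac1{\mathbb E[\widehat P_N\mid E]}=\frac{w(N,n)}{p_N(n,1;\nu)}.$$
Item 1 follows from Theorem 2 and the bound $w(N,n)\ge\frac12$ for $N\ge2n$.

For item 2 we use the strong law for U-statistics [14]: the average of a bounded symmetric function over all $M$-subsets of an i.i.d. sample converges almost surely to its expectation.

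Fix $M>n$. A basis that is successful within an $M$-subset is successful in the whole sample. Thus $\widehat P_N$ is at least the average, over $M$-subsets, of their own fractions of successful bases. This gives $\liminf_N\widehat P_N\ge p_M(n,1;\nu)$ almost surely. Letting $M\to\infty$ and using Theorem 2 gives $\liminf_N\widehat P_N\ge n/2^{n-1}$.

For $\nu_n^\star$, Lemma 1 bounds $\widehat P_N$ from above by the fraction of bases whose ordered signs change at least $n-2$ times. By the same strong law, this fraction tends to $n/2^{n-1}$. ∎

## C A hard law for the greedy algorithm

**Proof of Theorem 3.** Let $\Theta$ be uniform on the unit circle, $U$ standard normal and $\varepsilon$ a uniform sign, all independent. For $0\le\eta<1$, put
$$F^\eta=\Big(\sqrt{1-\eta^2}\,\Theta,\ \ \eta\,\varepsilon\,\frac{\gamma_{n-2}(U)}{\|\gamma_{n-2}(U)\|}\Big)\in\mathbb R^2\times\mathbb R^{n-2}.$$
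This is a unit vector with a symmetric law. For $\eta>0$ the law is admissible. Indeed, let $(a,b)\ne0$. If $a\ne0$, then $\langle(a,b),F^\eta\rangle$ has no atoms given $(\varepsilon,U)$. If $a=0$, it vanishes only when $U$ is a root of a nonzero polynomial.

*Choice of $\eta$.* Couple the samples for all $\eta$ through the same variables $(\Theta_l,\varepsilon_l,U_l)$, $l\in[N]$. For nonempty $Q\subset[N]$ and $l\notin Q$, define the score
$$g^\eta(Q,l)=\Big|\Big\langle F_l^\eta,\sum_{i\in Q}F_i^\eta\Big\rangle-1\Big|.$$
Almost surely $\sum_{i\in Q}\Theta_i\ne0$. Given $(\Theta_i)_{i\in Q}$, the scores $g^0(Q,l)$ are then independent and atomless, so they are almost surely distinct.

There are finitely many scores, and each is continuous in $\eta$. We can therefore fix $\eta>0$ so that the following event $G$ has probability at least $1-\delta$: for every $Q$, the scores $g^\eta(Q,\cdot)$ have the same strict order as $g^0(Q,\cdot)$.

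*A reference run.* Run the exchange rule with the scores $g^0$ and with the same random starting bases and reset schedule, but without deleting points or stopping. This produces index sets $B_1,B_2,\dots$ that are independent of $(\varepsilon_l,U_l)_{l\in[N]}$.

Call an index set $B$ *active* if the cone or the negative cone of $\{F_i^\eta:i\in B\}$ contains some $F_l^\eta$ with $l\notin B$. At an inactive basis the algorithm neither stops nor deletes a point. On $G$ it therefore follows $B_1,B_2,\dots$ up to and including the first active set. So success within $t$ tests requires that $G$ fails or that one of $B_1,\dots,B_t$ is active.

*Active sets are rare.* If $B$ is active, then $0$ lies in the convex hull of $\{F_i^\eta:i\in B\}$ and one vector $\pm F_l^\eta$ with $l\notin B$. Project onto the last $n-2$ coordinates and rescale each point by a positive number. By Lemma 1, the $n+1$ signs, ordered by their values of $U$, change at least $n-2$ times. Hence the ordered signs $(\varepsilon_i)_{i\in B}$ change at least $n-4$ times.

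For each set of the reference run, independence shows that this has probability
$$w(n,n-4)=2^{1-n}\Big(n+\binom n3\Big)\le\frac{n^3}{3\cdot2^n}.$$
A union bound over $B_1,\dots,B_t$ completes the proof. ∎
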